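\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\zer}{zer}

\begin{document}
\title{\bf A short convergence proof for the three-operator splitting method of Wang, Xia and Cai}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Xia and Cai proposed a splitting method for finding a zero of the sum of two maximal monotone operators and a $\beta$-cocoercive operator. We give a short proof of all four assertions of their convergence theorem: vanishing residuals, weak convergence, iteration complexity and strong convergence. The proof rests on one identity and one estimate, obtained from the triangle inequality by completing a square. The only result it takes from monotone operator theory is Minty's theorem. For every relaxation parameter $\lambda\in(0,2)$, it also raises the stepsize bound from $2\beta\lambda(2-\lambda)/(8-3\lambda)$ to $2\beta(2-\lambda)/(3-\lambda)^2$. For $\lambda=1$ the bound becomes $\beta/2$ in place of $2\beta/5$. This answers a question of those authors.
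\end{abstract}

\section{Introduction}
Let $A$ and $C$ be maximal monotone operators on a real Hilbert space $\HH$, and let $B:\HH\to\HH$ be cocoercive with constant $\beta>0$. We are concerned with the problem
\begin{equation}\label{problem}
\text{find } x\in\HH \text{ with } 0\in Ax+Bx+Cx,
\end{equation}
whose solution set $\zer(A+B+C)$ is always assumed to be nonempty. The standard method for \eqref{problem} is that of Davis and Yin \cite{DY}, which evaluates $B$ between the two resolvent steps of the Douglas--Rachford method \cite{LM}. Wang, Xia and Cai \cite{WXC} instead evaluate $B$ before the first resolvent, at the previous output of the second one (Algorithm~\ref{alg} below). Their scheme contains the Douglas--Rachford method, the reflected forward-backward (RFB) method \cite{CV} and the forward-reflected-backward (FRB) method \cite{MT}. Their main theorem \cite[Theorem 3.4]{WXC} establishes convergence when the relaxation parameter $\lambda$ and the stepsize $\gamma$ satisfy
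\begin{equation}\label{old}
0<\lambda<2,\qquad 0<\gamma<\frac{2\beta\lambda(2-\lambda)}{8-3\lambda}.
\end{equation}

The proof in \cite{WXC} has three stages. A Lyapunov inequality is assembled from a chain of estimates, including three Young inequalities whose weights are tuned to \eqref{old}. Weak cluster points are identified through an auxiliary operator on $\HH^3$ and a theorem on maximality of sums. Strong convergence under uniform monotonicity then takes two further computations. We know of no other proof. General frameworks for splitting with reflected terms have since been developed by Zheng, Fu, Dong and Li \cite{ZFDL} and by Dao, Tam and Truong \cite{DTT}. There the forward steps use resolvent outputs of the current iteration, and we are not aware of a derivation of the theorem from them.

This paper shortens each of the three stages. We keep the usual Douglas--Rachford estimate as an identity and bound its single cross term directly, using the nonexpansiveness of the reflected resolvent. No Young weights have to be chosen, and the stepsize condition appears only in the last line, as the positive definiteness of a quadratic form in two real variables. Cluster points are identified by testing against two resolvent values in $\HH$. Strong convergence needs no further computation, because the monotonicity gaps kept in the identity are summable. The resulting stepsize condition is weaker than \eqref{old}, which settles the question in \cite[Section 5]{WXC} of whether another Lyapunov function allows larger steps.

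Some ingredients are inherited. The set $\UU$ below is that of \cite{WXC}, and our identity \eqref{energy} is the equality form of \cite[(3.10)]{WXC}. Comparing two consecutive resolvent steps is also an idea used in \cite{WXC}, and earlier in Malitsky's analysis of the reflected gradient method \cite{M}. Uniqueness of the cluster point is Opial's argument \cite{O}. The new step is the cross-term estimate \eqref{cross}, with the Lyapunov function that it produces.

Section~\ref{s2} fixes notation and proves a closedness lemma. Section~\ref{s3} states the algorithm, proves the convergence theorem, and recovers the ergodic rate of \cite{WXC} for convex minimization. Section~\ref{s4} comments on the stepsize bound.

\section{Notations and preliminary results}\label{s2}
We write $\to$ for strong and $\wto$ for weak convergence. An operator $M:\HH\to2^{\HH}$ is \emph{monotone} if $\ip{x-y}{u-v}\ge0$ whenever $u\in Mx$ and $v\in My$, and \emph{maximal monotone} if it also has no proper monotone extension. It is \emph{uniformly monotone} if the lower bound $0$ can be replaced by $\varphi(\|x-y\|)$, where $\varphi:[0,\infty)\to[0,\infty]$ is nondecreasing and vanishes only at $0$. Cocoercivity of $B$ means that
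\[
\ip{x-y}{Bx-By}\ge\beta\|Bx-By\|^2\qquad(x,y\in\HH).
\]
We call $B$ \emph{demiregular} at $x$ if $y^k\wto x$ and $By^k\to Bx$ together imply $y^k\to x$.

By Minty's theorem \cite[Theorem 21.1]{BC}, if $M$ is maximal monotone, then for each $u\in\HH$ there is a unique point $J_Mu$ with $u-J_Mu\in M(J_Mu)$. For $w=u-u'$ and $v=J_Mu-J_Mu'$, monotonicity reads $\ip{v}{w-v}\ge0$, and therefore
\begin{equation}\label{refl}
\|v\|\le\|w\|,\qquad \|w-2v\|\le\|w\|.
\end{equation}

The following closedness property is known from the study of the Douglas--Rachford method; see \cite{B,S1,S2}. We prove it by Minty's device of testing against resolvent values.

\begin{lemma}\label{closed}
Let $M,N$ be maximal monotone, and let $c^k\in Mx^k$ and $a^k\in Ny^k$. Suppose that, for some $x,a,c\in\HH$,
\[
x^k\wto x,\qquad a^k\wto a,\qquad y^k-x^k\to0,\qquad a^k+c^k\to a+c.
\]
Then $c\in Mx$ and $a\in Nx$.
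\end{lemma}
\begin{proof}
Put $p=J_M(x+c)$ and $q=J_N(x+a)$, so that $c+x-p\in Mp$ and $a+x-q\in Nq$. By monotonicity,
\begin{align*}
\ip{x^k-p}{x-p}+\ip{y^k-q}{x-q}
&\le\ip{x^k-p}{c^k-c}+\ip{y^k-q}{a^k-a}\\
&=\ip{x^k-p}{a^k+c^k-a-c}+\ip{y^k-x^k+p-q}{a^k-a}.
\end{align*}
In the limit, $\|x-p\|^2+\|x-q\|^2\le0$. Hence $p=q=x$.
\end{proof}

\section{Algorithm and main theoretical results}\label{s3}
We state the method of \cite{WXC} with the enlarged stepsize range and without a stopping test.

\begin{algo}\label{alg}
Choose $z^0,y^0\in\HH$ and parameters
\begin{equation}\label{new}
0<\lambda<2,\qquad 0<\gamma<\frac{2\beta(2-\lambda)}{(3-\lambda)^2}.
\end{equation}
For $k=0,1,2,\dots$, compute
\begin{equation}\label{iter}
\begin{cases}
x^{k+1}=J_{\gamma C}(z^k-\gamma By^k),\\
y^{k+1}=J_{\gamma A}(2x^{k+1}-z^k),\\
z^{k+1}=z^k+\lambda(y^{k+1}-x^{k+1}).
\end{cases}
\end{equation}
\end{algo}

\begin{remark}\label{range}
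Since $\lambda(3-\lambda)^2=8-3\lambda-(2-\lambda)^3<8-3\lambda$, the stepsize range in \eqref{new} strictly contains the one in \eqref{old} for every $\lambda\in(0,2)$. For $\lambda=1$ it is $\gamma<\beta/2$, the range obtained in \cite{CV} for the special case $A=0$, which is the RFB method.
\end{remark}

\subsection{Convergence analysis}
Let $\UU$ be the set of pairs $(z^*,x^*)$ with $x^*=J_{\gamma C}(z^*-\gamma Bx^*)=J_{\gamma A}(2x^*-z^*)$. Equivalently,
\begin{equation}\label{star}
c^*:=z^*-x^*-\gamma Bx^*\in\gamma Cx^*,\qquad a^*:=x^*-z^*\in\gamma Ax^*.
\end{equation}
Adding these inclusions shows that $x^*$ solves \eqref{problem}. Conversely, every solution $x^*$ occurs in such a pair: choose $a^*\in\gamma Ax^*$ with $-a^*\in\gamma(B+C)x^*$ and put $z^*=x^*-a^*$. The iterates satisfy the analogous inclusions
\begin{equation}\label{incl}
c^{k+1}:=z^k-x^{k+1}-\gamma By^k\in\gamma Cx^{k+1},\qquad
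a^{k+1}:=2x^{k+1}-z^k-y^{k+1}\in\gamma Ay^{k+1}.
\end{equation}

Given $(z^*,x^*)\in\UU$, write
\[
\mu=2-\lambda,\qquad d^k=y^k-x^k,\qquad b^k=\gamma(By^k-Bx^*).
\]
For $k\ge1$, define the Lyapunov function and the monotonicity gap by
\begin{align*}
V_k&=\tfrac1\lambda\|z^k-z^*\|^2+\mu\|d^k\|^2+\|b^{k-1}\|^2,\\
G_k&=\ip{x^k-x^*}{c^k-c^*}+\ip{y^k-x^*}{a^k-a^*}.
\end{align*}
Both terms of $G_k$ are nonnegative, because $C$ and $A$ are monotone.

\begin{lemma}\label{descent}
There is $\delta>0$, depending only on $\lambda$ and $\gamma/\beta$, such that for all $(z^*,x^*)\in\UU$ and $k\ge1$,
\begin{equation}\label{lyap}
V_{k+1}+2G_{k+1}+\delta\bigl(\|d^k\|^2+\|b^k\|^2\bigr)\le V_k.
\end{equation}
\end{lemma}
\begin{proof}
\emph{The identity.} Substituting \eqref{star} and \eqref{incl} into $G_{k+1}$ gives
\[
G_{k+1}=-\ip{d^{k+1}}{z^k-z^*}-\|d^{k+1}\|^2-\ip{x^{k+1}-x^*}{b^k}.
\]
Since $z^{k+1}=z^k+\lambda d^{k+1}$, this says that, for every $k\ge0$,
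\begin{equation}\label{energy}
\tfrac1\lambda\|z^{k+1}-z^*\|^2+\mu\|d^{k+1}\|^2+2G_{k+1}
=\tfrac1\lambda\|z^k-z^*\|^2-2\ip{x^{k+1}-x^*}{b^k}.
\end{equation}

\emph{The cross term.} Fix $k\ge1$ and put $t=\|b^k\|$. Cocoercivity gives $\ip{y^k-x^*}{b^k}\ge\frac\beta\gamma t^2$, so it remains to bound $\ip{y^k-x^{k+1}}{b^k}$. Put $r=\|d^k-\frac12b^k\|$, so that $\ip{d^k}{b^k}=\|d^k\|^2-r^2+\frac14t^2$. The arguments of $J_{\gamma C}$ that produce $x^{k+1}$ and $x^k$ differ by
\begin{equation}\label{w}
w^k=\lambda d^k-b^k+b^{k-1}=\lambda\bigl(d^k-\tfrac12b^k\bigr)-\tfrac\mu2b^k+b^{k-1}.
\end{equation}
Now
\[
2(y^k-x^{k+1})=\mu d^k+b^k-b^{k-1}+\bigl[w^k-2(x^{k+1}-x^k)\bigr],
\]
and by \eqref{refl} the bracket has norm at most $\|w^k\|\le\lambda r+\frac\mu2t+\|b^{k-1}\|$. Taking the inner product with $b^k$, we get
\begin{equation}\label{cross}
\begin{aligned}
2\ip{y^k-x^{k+1}}{b^k}
&\le\mu\bigl(\|d^k\|^2-r^2+\tfrac14t^2\bigr)+t\bigl(t+\lambda r+\tfrac\mu2t+2\|b^{k-1}\|\bigr)\\
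&\le\mu\|d^k\|^2+\|b^{k-1}\|^2-\mu r^2+\lambda rt+\bigl(2+\tfrac{3\mu}4\bigr)t^2.
\end{aligned}
\end{equation}

\emph{Conclusion.} Add $t^2$ to both sides of \eqref{energy}, then insert \eqref{cross} and the cocoercivity bound:
\begin{align*}
V_k-V_{k+1}-2G_{k+1}
&\ge\mu r^2-\lambda rt+\Bigl(\frac{2\beta}\gamma-3-\frac{3\mu}4\Bigr)t^2\\
&=\mu\Bigl(r-\frac{\lambda t}{2\mu}\Bigr)^2+\Bigl(\frac{2\beta}\gamma-\frac{(3-\lambda)^2}{2-\lambda}\Bigr)t^2.
\end{align*}
By \eqref{new}, this quadratic form in $(r,t)$ is positive definite. Since $\|d^k\|\le r+t/2$, inequality \eqref{lyap} follows.
\end{proof}

By Remark~\ref{range}, the next theorem contains \cite[Theorem 3.4]{WXC}.

\begin{theorem}\label{main}
The iterates of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item $y^k-x^k\to0$, $x^{k+1}-x^k\to0$, and $By^k\to Bx^*$ for every $x^*\in\zer(A+B+C)$.
\item $(z^k,x^k)$ converges weakly to some $(\tilde z,\tilde x)\in\UU$. In particular, $\tilde x\in\zer(A+B+C)$.
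\item If $\|y^k-x^k\|>\varepsilon>0$ for $k=1,\dots,T$, then $T<V_1/(\delta\varepsilon^2)$. Thus a residual of at most $\varepsilon$ is reached within $O(\varepsilon^{-2})$ iterations.
\item $x^k\to\tilde x$ strongly if {\rm(i)} $C$ is uniformly monotone, or {\rm(ii)} $A$ is uniformly monotone, or {\rm(iii)} $B$ is demiregular at every point of $\zer(A+B+C)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $(z^*,x^*)\in\UU$, Lemma~\ref{descent} shows that $V_k$ converges, that $G_k\to0$, and that
\begin{equation}\label{sum}
\sum_{k\ge1}\bigl(\|d^k\|^2+\|b^k\|^2\bigr)\le V_1/\delta.
\end{equation}

1: By \eqref{sum}, $d^k\to0$ and $b^k\to0$. By \eqref{refl} and \eqref{w}, $\|x^{k+1}-x^k\|\le\|w^k\|\to0$.

2: Since $V_k$ converges and $d^k,b^k\to0$, the distance $\|z^k-z^*\|$ converges for each $(z^*,x^*)\in\UU$. Also $\|x^{k+1}-x^*\|\le\|z^k-z^*-b^k\|$ by \eqref{refl}. So $(z^k,x^k)$ is bounded, and it suffices to show that its weak sequential cluster points lie in $\UU$ and coincide.

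Let $(z^k,x^k)\wto(z,x)$ along a subsequence. Along it $y^k\wto x$, while $By^k$ converges strongly, so
\[
\beta\|By^k-Bx\|^2\le\ip{y^k-x}{By^k-Bx}\to0.
\]
Thus the limit of the whole sequence $(By^k)$ is $Bx$. By \eqref{incl} and $z^k-z^{k-1}=\lambda d^k\to0$, along the subsequence we have
\[
a^k\wto x-z,\qquad a^k+c^k=-d^k-\gamma By^{k-1}\to-\gamma Bx.
\]
Lemma~\ref{closed} gives $z-x-\gamma Bx\in\gamma Cx$ and $x-z\in\gamma Ax$, that is, $(z,x)\in\UU$.

If $(z',x')$ is another cluster point, then $\|z^k-z'\|^2-\|z^k-z\|^2$ converges. Its limits along the two subsequences are $\|z-z'\|^2$ and $-\|z-z'\|^2$, so $z=z'$. Then $z-x\in\gamma(B+C)x$ and $z-x'\in\gamma(B+C)x'$, and monotonicity of $B+C$ gives $x=x'$.

3: By \eqref{sum}, $T\varepsilon^2<\sum_{k=1}^T\|d^k\|^2\le V_1/\delta$.

4: Take $(z^*,x^*)=(\tilde z,\tilde x)$. In case (i), $\gamma\varphi(\|x^k-\tilde x\|)\le G_k\to0$, so $x^k\to\tilde x$. In case (ii), $\gamma\varphi(\|y^k-\tilde x\|)\le G_k\to0$. In case (iii), $y^k\wto\tilde x$ and $By^k\to B\tilde x$. In these last two cases $y^k\to\tilde x$, and hence $x^k=y^k-d^k\to\tilde x$.
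\end{proof}

\subsection{Convergence rates}
The ergodic rate of \cite[Section 3.2]{WXC} also holds on the range \eqref{new}. The argument is theirs, shortened by reusing \eqref{energy}. Let $F=f+g+h$, where $f,g$ are proper, lower semicontinuous and convex, and $h:\HH\to\mathbb R$ is convex with $\beta^{-1}$-Lipschitz gradient. Then $A=\partial g$ and $C=\partial f$ are maximal monotone, and $B=\nabla h$ is $\beta$-cocoercive by the Baillon--Haddad theorem; see \cite{BC}. Fix $(z^*,x^*)\in\UU$, so that $x^*$ minimizes $F$.

\begin{theorem}
The averages $\bar x^K=\frac1K\sum_{k=1}^Kx^k$ and $\bar y^K=\frac1K\sum_{k=1}^Ky^k$ satisfy
\[
\|\bar y^K-\bar x^K\|=O(1/K),\qquad
\bigl|f(\bar x^K)+g(\bar y^K)+h(\bar x^K)-F(x^*)\bigr|=O(1/K).
\]
\end{theorem}
\begin{proof}
The first bound holds because $\bar y^K-\bar x^K=(z^K-z^0)/(\lambda K)$ and $(z^k)$ is bounded. For the second, consider the convex function
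\[
L(x,y)=\gamma\bigl(f(x)+g(y)+h(x)-F(x^*)\bigr)-\ip{a^*}{y-x}.
\]
It is nonnegative, since $a^*\in\gamma\partial g(x^*)$ and $-a^*=c^*+\gamma\nabla h(x^*)\in\gamma\partial(f+h)(x^*)$. The descent lemma and convexity give
\[
h(x^{k+1})-h(x^*)\le\ip{\nabla h(y^k)}{x^{k+1}-x^*}+\tfrac1{2\beta}\|x^{k+1}-y^k\|^2.
\]
Combining this with the subgradient inequalities for $c^{k+1}$ and $a^{k+1}$, and then using \eqref{energy}, we obtain
\begin{align*}
L(x^{k+1},y^{k+1})&\le G_{k+1}+\ip{x^{k+1}-x^*}{b^k}+\tfrac\gamma{2\beta}\|x^{k+1}-y^k\|^2\\
&\le\tfrac1{2\lambda}\bigl(\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2\bigr)+\tfrac\gamma{2\beta}\|x^{k+1}-y^k\|^2.
\end{align*}
For $k\ge1$ we have $\|x^{k+1}-y^k\|\le\|w^k\|+\|d^k\|$, which is square summable by \eqref{w} and \eqref{sum}. Hence $S=\sum_{k\ge1}L(x^k,y^k)$ is finite, and Jensen's inequality gives $0\le L(\bar x^K,\bar y^K)\le S/K$. Since $\ip{a^*}{\bar y^K-\bar x^K}=O(1/K)$, the second bound follows.
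\end{proof}

\section{Discussions and conclusions}\label{s4}
All assertions of the convergence theorem of Wang, Xia and Cai follow from the single inequality \eqref{lyap}, on a larger stepsize range than \eqref{old}. As $\lambda\to0$, for instance, the new bound tends to $4\beta/9$, whereas the earlier one tends to $0$.

We do not claim that \eqref{new} is optimal, but the room for improvement is limited. Take $\HH=\mathbb R$, $A=C=0$, $Bx=x/\beta$ and $\gamma=2\beta/(4-\lambda)$. From $(z^0,y^0)=(\lambda,4-\lambda)$, iteration \eqref{iter} gives $(z^k,y^k)=(-1)^k(z^0,y^0)$ and $x^k=(-1)^k(2-\lambda)$, which does not converge. For $\lambda=1$, the best possible stepsize bound therefore lies between $\beta/2$ and $2\beta/3$. We leave its exact value open.

\end{document}
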